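# Three divisors leak, four can hide: collateral leakage of randomised exponentiation with long keys

Claude

*Autonomous unpublished manuscript*

## Abstract

Bordenabe, McIver, Morgan and Rabehaja illustrate collateral leakage with an exponentiation loop. Each iteration divides the secret exponent by a divisor drawn secretly and uniformly from a fixed finite set, and a side channel reveals only whether the remainder is zero. They compute the leakage for keys of up to 8 bits. We ask what happens, in the same model, as the key length $n$ grows.

For a uniformly distributed key there is a threshold. With at most three divisors, whatever they are, the Shannon leakage is $\Theta(n)$. Take instead four or more multiplicatively independent divisors that lie within a fixed ratio of each other and are sufficiently large, for example four large consecutive integers. Then a whole run leaks *less than two bits, for every $n$*, about the key or any secret correlated with it. Collateral capacity does not see this threshold: we show that it is $\Theta(n)$ for every divisor set.

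**Keywords:** Quantitative information flow, side channels, mixed-radix expansions, directed polymers.

## 1 Introduction

A program that leaks information about a key also endangers every secret correlated with that key. Bordenabe et al. [5] call this *collateral leakage*, and they bound it by the min-capacity of the channel from the program's initial state to its observations. Their case study is the loop in Fig. 1, a simplified form of Walter's MIST exponentiation [16].

```
P:= 1
while E != 0
   D:∈ uniform(𝒟)                    // Secret, and fresh on each iteration.
   R:= E mod D
   if R != 0 then P:= P*B^R fi       // The adversary sees which branch is taken.
   B:= B^D;  E:= E div D
end
```

**Figure 1.** Exponentiation with divisor set $\mathcal D$, after [5, §4]. Only the branch leaks.

With $\mathcal D=\{2\}$ the loop reveals the whole exponent. For an 8-bit exponent, the capacity falls to 4.88 bits with $\{2,3\}$ and to 3.51 bits with $\{2,3,5\}$ [5, Table 1]. Real keys have hundreds or thousands of bits, well beyond such calculations.

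### 1.1 Adding a divisor: a slower leak, or a bounded one?

One might expect each further divisor to reduce the leakage per key bit without ever making it zero. Every iteration, after all, publishes a fact about the key.

But divisions commute. Dividing by 2 and then by 3 leaves $\lfloor E/6\rfloor$, and so does dividing by 3 and then by 2. The state therefore depends only on *how often* each divisor has been used. With $k$ multiplicatively independent divisors, those counts perform a random walk with $k-1$ degrees of freedom. Two runs on the same key are in the same state at time $t$ with probability of order $t^{-(k-1)/2}$. That is summable exactly when $k\ge4$.

If runs keep meeting, their traces should share features that depend on the key. If they part for good, the traces might be almost independent of it. This is only a heuristic, because runs that have parted are still reading the same $n$ bits. We prove that its prediction is right for large divisors of comparable size.

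### 1.2 Our contributions

1. We show that collateral capacity is $\Theta(n)$ for every finite divisor set (§3).
2. We show that the Shannon leakage of a uniform key is $\Theta(n)$ for every set of at most three divisors (§4.1).
3. We show that it is at most $1+Q^{-c}$ bits, for all $n$, for any $k\ge4$ multiplicatively independent divisors in $[Q,\rho Q]$, once $Q$ is large in terms of $k$ and $\rho$ (§4.2). This is our main result. It rests on a rigidity lemma for expansions of an integer in a random mixed radix (§4.3).
4. We translate both sides of the threshold into statements about gain functions (§5).

The model is in §2. Proofs are in Apps. B–E, and App. A lists the notation.

## 2 The loop as a channel: traces, leakage, dimension

### 2.1 Traces

Let $\mathcal D$ be a set of $k\geq1$ integers, each at least 2, with product $\Gamma$. The divisors $D_1,D_2,\dots$ are independent and uniform on $\mathcal D$, and independent of all secrets. Put $M_t=D_1\cdots D_t$ and $M_0=1$. On key $E\in\{0,\dots,2^n-1\}$, iteration $t$ computes and leaks, respectively,
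$$R_t=\lfloor E/M_{t-1}\rfloor \bmod D_t,\qquad Y_t=\mathbf 1[R_t\ne0].$$
The *trace* $Y=(Y_1,Y_2,\dots)$ is padded with zeros after termination, as in [5]. Its last 1 marks the last iteration, so the adversary also learns the number of iterations.

Fix $D_1,\dots,D_T$. Then $R_1,\dots,R_T$ are the mixed-radix digits of $E\bmod M_T$. If that residue is uniform, the digits are independent and uniform. With random divisors and a uniform residue, the pairs $(D_t,Y_t)$ for $t\le T$ are therefore i.i.d., and $Y_t=0$ has probability $q=\frac1k\sum_{D\in\mathcal D}1/D$.

### 2.2 Two measures of leakage

Write $\lg$ for $\log_2$. The *collateral capacity* and the *Shannon leakage* are
$$\mathcal L_n(\mathcal D)=\lg\sum_y\max_e\Pr(Y=y\mid E=e),\qquad \mathcal I_n(\mathcal D)=I(E;Y)\ \text{ for uniform }E .$$

The first is the quantity tabulated in [5]. It bounds the multiplicative leakage of every correlated secret under every non-negative gain function, and it is attained by guessing a uniform key in one try [1, 5]. The second bounds $I(Z;Y)$ for every secret $Z$ correlated with a uniform key, by data processing. Both are at most $n$. Both are positive for $n\geq1$, since the trace reveals whether $E=0$.

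**Definition 1.** The *dimension* $\dim\mathcal D$ is the rank of the multiplicative group generated by the ratios $D/D'$ with $D,D'\in\mathcal D$. The set $\mathcal D$ is *multiplicatively independent* if $\prod_D D^{n_D}=1$, with integer exponents, forces every $n_D$ to be 0.

Always $\dim\mathcal D\le k-1$, with equality for independent sets.

## 3 Collateral capacity is linear for every divisor set

**Theorem 2.** For every $\mathcal D$ there is $c>0$ such that $cn\le\mathcal L_n(\mathcal D)\le n$ for all $n\ge1$. *[Proof in App. B.]*

The proof uses keys whose base-$\Gamma$ expansions consist of long blocks of minimal or maximal digits. Such a block looks the same in every radix, provided the divisors have been used about equally often. That proviso holds throughout a run only with exponentially small probability. For long enough blocks, however, the number of keys it lets us distinguish outweighs that probability.

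So for any fixed $\mathcal D$ the capacity bound grows in proportion to the key. The keys and runs used in the proof are rare, which leaves open what a typical run reveals.

## 4 Shannon leakage: a threshold between three and four

### 4.1 Three divisors always leak at a positive rate

**Theorem 3.** If $\dim\mathcal D\le2$, and in particular if $|\mathcal D|\le3$, then there is $c>0$, depending on $\mathcal D$, such that $\mathcal I_n(\mathcal D)\ge cn$ for all $n\ge1$. *[Proof in App. C.]*

We cut the run into blocks of $L$ iterations and tell the adversary roughly where the walk is at the start of each. That help is worth $O(1)$ bits per block. With it, correlations between *pairs* of observations yield $\Omega(\sqrt{\log L})$ bits per block. For large $L$ the yield exceeds the help.

### 4.2 Four divisors can leak less than two bits in all

**Theorem 4.** For each $k\ge4$ and $\rho\ge2$ there are $c>0$ and $Q_0$ with the following property. If $Q\ge Q_0$ and $\mathcal D\subseteq[Q,\rho Q]$ is a multiplicatively independent set of $k$ integers, then
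$$\mathcal I_n(\mathcal D)\le1+Q^{-c}\qquad\text{for all }n\ge1 .$$
*[Proof in App. D.]*

The constant 1 cannot be lowered, since every divisor set reveals a one-bit key. In the proof it accounts for a single observation at the end of the run.

The theorem is not explained by large divisors making zero remainders rare. The order of quantifiers matters: $\mathcal D$ is fixed first, and the bound then holds for keys so long that the trace contains arbitrarily many zero remainders. Any three of the same divisors leak linearly, by Thm. 3.

Some assumption on the prior is needed. For every $\mathcal D$ there are non-uniform priors with Shannon leakage $\Omega(\sqrt n)$ (end of App. B).

### 4.3 Rigidity of random-radix expansions

Throughout this subsection $\mathcal D$ is as in Thm. 4, with $Q$ large. Put $\gamma=(k-1)/2\ge3/2$. The constants $C$ depend only on $k$ and $\rho$.

We reveal the product $M$ of the divisors used, and show that the posterior of $E\bmod M$ has small Fourier coefficients. The coefficient at frequency $a/M$ is governed by the digits of $a$ in the *reversed* radix.

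Let $d_1,\dots,d_T$ be divisors with product $M$, and put $m_s=d_1\cdots d_s$. For an integer $a\in(-M/2,M/2]$ write
$$a/m_s=a_s+\theta_s,\qquad a_s\in\mathbb Z,\quad\theta_s\in(-\tfrac12,\tfrac12].$$
Then $a_0=a$, $\theta_0=0$, $a_T=0$, and
$$a_{s-1}=\beta_s+d_sa_s,\qquad\text{where }\beta_s=d_s\theta_s-\theta_{s-1}\in\mathbb Z\text{ and }|\beta_s|<d_s. \tag{1}$$
The *marks* of $a$ are the positions $S=\{s_1<\dots<s_r\}$ where $\beta_s\ne0$. There are none exactly when $a=0$. With $s_0=0$ and $s_{r+1}=T+1$, the *gaps* have lengths $\ell_i=s_i-s_{i-1}$ for $1\le i\le r+1$.

The first lemma says that a fixed integer has few marks only in very special radices. Each gap costs as much probability as requiring the walk to hit one specified point.

**Lemma 5 (Rigidity).** Let $d_1,\dots,d_T$ be independent, each taking every value in $\mathcal D$ with probability at least $1/(k\rho)$. Let $M$ be a product of $T$ divisors and let $a\in(-M/2,M/2]$ be a non-zero integer. Then for every $r\ge1$,
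$$\mathbb E\Big[\mathbf 1[m_T=M,\ |S|=r]\prod_{i=1}^{r+1}\ell_i^{\gamma}\Big]\le\Xi^{\,r},\qquad\text{where }\Xi=\exp\big(C(\ln\ln Q)^2\big).$$
*[Proof in App. D.1.]*

The second lemma says that marks are expensive in Fourier mass. Write $\mathbf e(x)=e^{2\pi ix}$. The characteristic functions of a zero digit and of a uniform non-zero digit are
$$\phi^0_d(\theta)=1,\qquad\phi^1_d(\theta)=\frac1{d-1}\sum_{j=1}^{d-1}\mathbf e(j\theta).$$
For $z\in\{0,1\}^T$ and $S\subseteq\{1,\dots,T\}$ define
$$\mathcal M_z(S)=\max_{d_1,\dots,d_T\in\mathcal D}\ \sum_{\substack{a\bmod m_T\\ \text{with marks }S}}\ \prod_{s=1}^T|\phi^{z_s}_{d_s}(\theta_s)|^2 .$$

**Lemma 6 (Mass).** If the $z_s$ are independent and $\Pr(z_s=0)\le1/Q$, then $\mathbb E\big[\mathcal M_z(S)^{3/4}\big]\le(CQ^{-1/8})^{|S|}$. *[Proof in App. D.2.]*

The exponent $3/4$ is below 1, which suppresses the rare zero remainders. It is also large enough that $\sum_\ell\ell^{-3\gamma/4}$ converges, and that is where $k\ge4$ is used. Together the two lemmas give the following.

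**Lemma 7.** Let $M$ be a product of $T\geq1$ divisors. Let $I_M$ be the mutual information between a uniform residue $E\bmod M$ and $(Y_1,\dots,Y_T)$, when the divisors are conditioned on $M_T=M$. Then
$$I_M\le\frac43\lg\Big(1+\frac{C\,Q^{-1/10}}{(T+1)^{\gamma}\Pr(M_T=M)}\Big).$$
*[Proof in App. D.3.]*

For typical $M$ the denominator is of constant order, so the length of the run has dropped out.

## 5 Example: consecutive divisors and correlated secrets

For large $Q$ the integers $Q,Q+1,Q+2,Q+3$ are multiplicatively independent (App. E). Table 1 sets them beside the divisor sets of [5].

| Divisor set | Collateral capacity | Shannon leakage, uniform key |
|---|---|---|
| $\{2\}$ | $n$ | $n$ |
| $\{2,3\}$ or $\{2,3,5\}$ | $\Theta(n)$ | $\Theta(n)$ |
| $\{Q,Q+1,Q+2\}$ | $\Theta(n)$ | $\Theta(n)$ |
| $\{Q,Q+1,Q+2,Q+3\}$, $Q$ large | $\Theta(n)$ | less than 2 |

**Table 1.** Leakage in bits, for fixed $\mathcal D$ and growing $n$.

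The threshold can also be stated for gain functions. Let $Z$ be a finite-valued secret correlated with $E$, and let $g(w,z)\in[0,1]$ be the gain from choice $w$ when $Z=z$. The prior vulnerability $V_g(Z)$ is the best expected gain of a fixed choice. The posterior vulnerability $V_g(Z\mid Y)$ allows the choice to depend on the trace.

**Corollary 8.** Let $E$ be uniform on $n$-bit keys. *[Proof in App. E.]*

1. Under the hypotheses of Thm. 4, there is $c=c(k,\rho)>0$ such that for all $n$, $Z$ and $g$,
$$V_g(Z\mid Y)\le2\,V_g(Z)+2Q^{-c}.$$
Moreover, $N$ runs on the same key with fresh divisors leak fewer than $2N$ bits of Shannon information about $Z$.
2. If $\dim\mathcal D\le2$, there is $c=c(\mathcal D)>0$ such that for every $n$ some $g$ has $V_g(E)\le2^{-cn}$ and $V_g(E\mid Y)\ge c$.

In the last row of Table 1, the capacity says that a run can multiply an adversary's expected gain by $2^{\Omega(n)}$, and that is true. Part 1 says that, up to a small additive error, it can at most double it.

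## 6 Related work; conclusions

Walter introduced MIST and studied the search space left to an attacker who sees its operations [16, 17]. Chen, Tu and Yen attack it using several square-and-multiply sequences [6]. Those sequences carry information about the divisors themselves, which the model of [5] hides. The closest work to ours is [5] and the case study of Gibbons et al. [8], both of which compute leakage for short exponents. We know of no earlier asymptotic result for this channel. Wu, Wagner and Suh show that mutual information can be much smaller than maximal leakage in side channels, and argue for using the latter [18]. Thms. 2 and 4 give a natural program for which the gap is constant against linear.

The change between two and three degrees of freedom is familiar from directed polymers in an *independent* random environment. Imbrie and Spencer [9] and Bolthausen [4] treat the high-dimensional side, and Comets and Vargas [7] and Lacoin [11] the low-dimensional side. Berger and Peres prove the corresponding threshold for detecting a drifting walk's trail in an i.i.d. scenery [2, Thm. 1.2]. Bayesian versions are studied in [10, 12].

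We borrow methods from that literature. Coarse-graining with a quadratic statistic, in App. C, follows the idea of [11]. The fractional moment of a sum over gaps, in App. D.3, is as in Toninelli's work on pinning [15]. Those theorems do not apply here, because all the sites of our environment are functions of the same $n$ bits. Lem. 5 takes the place of independence. Its divisibility step is an elementary relative of the gap arguments used for integers with few non-zero digits in two bases [14].

**Prospects and future work.** We have not optimised or computed $Q_0$, and we do not decide small sets such as $\{2,3,5,7\}$. Our results also concern only the side channel of Fig. 1. Its assumption that computing `B^D` and `B^R` leaks nothing becomes more demanding as the divisors grow, so Thm. 4 is not a claim about existing implementations. Within the model, the natural next questions are which small divisor sets have bounded leakage, and how fast the leakage grows under the worst prior.

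## A Notation and quoted results

| Notation | Meaning | Introduced |
|---|---|---|
| $\mathcal D,\ k,\ \Gamma$ | Divisor set, its size, its product | §2.1 |
| $D_t,\ M_t,\ R_t,\ Y_t$ | Divisor, running product, remainder, observation | §2.1 |
| $q$ | Probability of a zero remainder | §2.1 |
| $\mathcal L_n,\ \mathcal I_n$ | Collateral capacity, Shannon leakage | §2.2 |
| $d_s,\ m_s$ | Reversed divisors, their running product | §4.3 |
| $a_s,\ \theta_s,\ \beta_s$ | Quotients, fractions and digits of a frequency | §4.3 |
| $S,\ \ell_i,\ \gamma$ | Marks, gap lengths, $(k-1)/2$ | §4.3 |

The positive constants $c,C$ may change from line to line. Besides textbook inequalities we use the following.

**(F1)** Hoeffding's maximal inequality. For independent centred summands, each confined to an interval of length 1, the first $t$ partial sums all lie in $[-u,u]$ except with probability at most $2e^{-2u^2/t}$.

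**(F2)** A consequence of the Hanson–Wright inequality [13]. There is an absolute $c_0>0$ such that $\mathbb E\exp(c_0\sum_{s<t}\alpha_{st}\xi_s\xi_t)\le2$ whenever the $\xi_s$ are independent and centred, $|\xi_s|\le1$, and $\sum\alpha_{st}^2\le1$.

**(F3)** The unit-equation theorem [3]. In a finitely generated subgroup of $(\mathbb Q^*)^2$, the number of solutions of $x+y=1$ is bounded in terms of the rank alone.

## B Proof for §3

### Proof of Theorem 2

Fix a large integer $v$. Put $w=v^2$, $b=2w+1$ and $H=kbv$. Call a stage of $H$ consecutive iterations *balanced* if both of the following hold:

- every divisor occurs exactly $H/k$ times in it;
- for every $t\le H$, the number of occurrences of each divisor in its first $t$ iterations is within $w$ of $t/k$.

The first condition specifies the most likely of at most $(H+1)^k$ count vectors. By (F1), the second fails with probability at most $2ke^{-2w^2/H}\le2ke^{-2v/(3k)}$. So for large $v$ a stage is balanced with probability at least $\frac12(H+1)^{-k}\ge2^{-v/2}$.

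Let $B$ be the largest multiple of $v$ with $\Gamma^{bB}\le2^n$. For $x\in\{0,1\}^B$ define the key
$$e_x=\sum_{i=0}^{B-1}x_i(\Gamma^b-1)\Gamma^{bi}.$$
The first $B/v$ stages are all balanced with probability at least $2^{-B/2}$. Suppose they are, and let $t=k(bi+w)$ with $0\le i<B$. After $t$ iterations, each divisor has occurred between $bi$ and $bi+2w$ times. Hence
$$\Gamma^{bi}\mid M_t\qquad\text{and}\qquad M_{t+1}\mid\Gamma^{b(i+1)}.$$
Thus $R_{t+1}$ is a mixed-radix digit of the $i$th block of $e_x$, which is $x_i(\Gamma^b-1)$. It equals $x_i(D_{t+1}-1)$, and so $Y_{t+1}=x_i$.

Let $\mathcal Y_x$ be the set of traces that spell $x$ at these $B$ times. These sets are disjoint, so
$$\sum_y\max_e\Pr(y\mid e)\ \ge\ \sum_x\Pr(Y\in\mathcal Y_x\mid e_x)\ \ge\ 2^{B}\,2^{-B/2}.$$
Since $B\ge n/(b\lg\Gamma)-v$, the theorem follows for large $n$. Positivity of $\mathcal L_n$ covers the remaining values. ∎

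**Non-uniform priors.** Take instead $w=\lceil\sqrt{10kn}\rceil$ and $b=2w+1$, and let $B=\Theta(\sqrt n)$ be maximal with $\Gamma^{bB}\le2^n$. By Kolmogorov's inequality, all counts stay within $w$ of their means for $kbB\le kn$ iterations with probability at least $9/10$. The decoding above then succeeds. By Fano's inequality, the uniform prior on the keys $e_x$ has Shannon leakage $\Omega(\sqrt n)$.

## C Proof for §4.1

Here the constants depend on $\mathcal D$, which has dimension at most 2. Let $L$ be a large integer and let $T=BL$.

Until the last step we take $E=\lfloor x\rfloor$, with $x$ uniform on the real interval $[0,\Gamma^T)$. Norms and inner products of functions are with respect to this distribution. For a sequence, $\|\cdot\|$ is the $\ell^2$ norm.

The variables $\xi_t=\mathbf 1[Y_t=0]-q$, for $t\le T$, are i.i.d. and centred. Since $R_t=\lfloor D_t\{x/M_t\}\rfloor$, where braces denote the fractional part,
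$$\xi_t=\psi_{D_t}(x/M_t)+(1/D_t-q),\qquad\psi_D(\theta)=\mathbf 1[\{\theta\}<1/D]-1/D. \tag{2}$$
The function $\psi_D$ has mean zero, and its $j$th Fourier coefficient is at most $1/|j|$ in modulus.

Fix $D_*\in\mathcal D$ and identify the group of ratios with $\mathbb Z^{\dim\mathcal D}$. Then $M_t/D_*^t$ becomes a random walk $X_t$ with bounded steps. Block $i$, for $0\le i<B$, consists of the times in $(iL,(i+1)L]$. Its *hint* is $W_i=\lfloor X_{iL}/\sqrt L\rfloor$, taken coordinatewise.

### C.1 Pair correlations

**Lemma 9.** Let $L$ be large and condition on any value of $W_i$. Let $s<t$ lie in block $i$, with $\ell=t-s\ge L^{0.7}$. Then $f(x)=\mathbb E[\xi_s\xi_t\mid x]$ satisfies $\|f\|_1\ge c(L\ell)^{-1/2}$.

*Proof.* We bound $f$ above in $L^2$, and then exhibit a test function that correlates with $f$ and is controlled in $L^4$.

**Step 1: weights.** Let $\mu_s$ be the conditional law of $M_s$, and let $p_\ell$ be the law of a product of $\ell$ divisors. Let $\bar X$ be the conditional mean of $X_s$.

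By Chebyshev's inequality, $X_s$ is within $C\sqrt L$ of $\bar X$ with probability at least $1/2$. That ball has at most $CL$ lattice points, *because the dimension is at most 2*. Cauchy–Schwarz gives $\|\mu_s\|^2\ge c/L$. In the same way $\|p_\ell\|^2\ge c/\ell$.

Call a possible value $m$ of $M_s$ *central* if its lattice point is within $L^{0.6}$ of $\bar X$. By (F1), $M_s$ is central except with probability $Ce^{-cL^{0.2}}$. Define
$$w(m,m')=\mathbf 1[m\text{ central}]\ \Pr(M_s=m,\ M_t=m').$$
Then
$$\|w\|\ \ge\ \tfrac12\|\mu_s\|\,\|p_\ell\|\ \ge\ c\|\mu_s\|\ell^{-1/2}\ \ge\ c(L\ell)^{-1/2}. \tag{3}$$
In particular $L^{-2}=o(\|w\|)$.

**Step 2: near-orthogonality.** Let $\psi$ be real, 1-periodic and of mean zero, with $|\hat\psi(j)|\le1/|j|$. Let $m_1,m_2$ divide $\Gamma^T$, with $m_1/m_2=u/v$ in lowest terms. Matching frequencies gives
$$|\langle\psi(x/m_1),\psi(x/m_2)\rangle|\le4/(uv).$$
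For fixed $m_1$, the sum of $1/(uv)$ over all $m_2$ is at most $\prod_{p\mid\Gamma}\frac{p+1}{p-1}$. By Schur's test the Gram matrix has bounded operator norm, so
$$\Big\|\sum_m\alpha(m)\,\psi(x/m)\Big\|_2\le C\|\alpha\|. \tag{4}$$
Taking tensor products gives the same bound for $\sum\alpha(m,m')\,\psi(x/m)\,\psi'(x'/m')$, when $\psi'$ is another such function and $x'$ is an independent copy of $x$.

**Step 3: separation of scales.** Put $J=L^4$. Consider linear combinations of the functions $\mathbf e(jx/m+j'x'/m')$ with $w(m,m')>0$ and $|j|,|j'|\le J$. We claim that the mean of a product of at most four such combinations is the same whether $x'=x$ or $x'$ is an independent copy of $x$.

Let $U$ be the least common multiple of the central values. The exponent of each prime varies by at most $CL^{0.6}$ among them, so $U\le m\,e^{CL^{0.6}}$ for every central $m$. In each term of the product, the total $x$-frequency is a multiple of $1/U$. Since $m'\ge2^\ell m$, the total $x'$-frequency has modulus at most $4J2^{-\ell}e^{CL^{0.6}}/U<1/U$. So the two frequencies sum to zero only if both vanish. This proves the claim.

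**Step 4: the $L^2$ bound.** The term $1/D_t-q$ is centred and independent of $x$ and of the earlier divisors. So by (2) we have $f=f_1+f_2$, where
$$f_1=\mathbb E[\psi_{D_s}(x/M_s)\,\psi_{D_t}(x/M_t)\mid x],\qquad f_2=\mathbb E[(1/D_s-q)\,\psi_{D_t}(x/M_t)\mid x].$$
Let $\tilde\psi_D$ be the Fejér mean of $\psi_D$, with Fourier multiplier $(1-|j|/J)_+$. It is bounded by 1 and is within $CJ^{-1/2}$ of $\psi_D$ in $L^2$. Form $\tilde f_1$ and $\tilde f_2$ by replacing each $\psi$ with $\tilde\psi$ and inserting the indicator that $M_s$ is central. Then $\|f_h-\tilde f_h\|_2\le CL^{-2}$ for $h=1,2$.

Split $\tilde f_1$ according to the $k^2$ values of $(D_s,D_t)$. The coefficients of each part lie between 0 and $w$. Steps 2 and 3 therefore give $\|\tilde f_1\|_2\le C\|w\|$.

For $f_2$, put $\sigma(u)=\mathbb E\big[(1/D_s-q)\,\mathbf 1[D_s\cdots D_{t-1}=u]\big]$. By exchangeability, $1/D_s-q$ can be replaced here by the average of $1/D_j-q$ over $s\le j<t$. Hence $\sum_u|\sigma(u)|\le\ell^{-1/2}$. For each value of $D_t$, the coefficients of $f_2$ are a translate of $1/k$ times the multiplicative convolution $\mu_{s-1}*\sigma$. Also $\|\mu_{s-1}\|\le k\|\mu_s\|$. By (4) and (3),
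$$\|f_2\|_2\le C\|\mu_s\|\ell^{-1/2}\le C\|w\|.$$
Altogether, $\|f\|_2\le C\|w\|$.

**Step 5: the test function.** Let
$$F(x)=\sum_{m,m'}w(m,m')\sin(2\pi x/m)\sin(2\pi x/m').$$
By (F3), each positive rational has at most $C$ representations $1/m_1+1/m_2$ with $m_1,m_2$ composed of primes dividing $\Gamma$. By Step 3 we may compute $\|F\|_4$ using independent variables in the two sine factors. Expand the sines into four exponential sums, which have equal $L^4$ norms. In the square of any one of them, each pair of frequencies arises at most $C^2$ times. Parseval and Cauchy–Schwarz then give $\|F\|_4\le C\|w\|$.

Step 3 also gives $\langle\tilde f_2,F\rangle=0$, since the first sine has mean zero. It further expresses $\langle\tilde f_1,F\rangle$ as a non-negative combination of products of two numbers of the form $\langle\tilde\psi_D(x/m),\sin(2\pi x/m_1)\rangle$. Such a number vanishes unless $j=m/m_1$ is an integer, in which case it is
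$$(1-j/J)_+\,\frac{1-\cos(2\pi j/D)}{2\pi j}\ \ge\ 0.$$
For $j=1$ this is at least $c$. Keeping only the diagonal terms gives $\langle\tilde f_1,F\rangle\ge c\|w\|^2$. The approximation errors contribute $O(L^{-2}\|w\|)$, so $\langle f,F\rangle\ge c\|w\|^2$.

By Hölder's inequality,
$$c\|w\|^2\le\|f\|_1^{1/2}\,\|f\|_2^{1/2}\,\|F\|_4\le C\,\|f\|_1^{1/2}\,\|w\|^{3/2}.$$
Thus $\|f\|_1\ge c\|w\|$, and (3) completes the proof. ∎

### C.2 Proof of Theorem 3

Write $Y^i$ for the observations in block $i$, and $\nu$ for their law, which is a product measure. Condition on $W_i$, and write $f_{st}$ for the function in Lem. 9. Summing over the pairs covered by that lemma, put
$$V=\sum_{s,t}\frac1{L(t-s)}\ \ge\ c\ln L,\qquad\alpha_{st}(x)=\frac{\operatorname{sign}f_{st}(x)}{\sqrt{VL(t-s)}} .$$
Then $\sum\alpha_{st}(x)^2\le1$. The variational inequality for relative entropy and (F2) give, in nats,
$$\mathrm{KL}\big(\Pr(Y^i\in\cdot\mid x,W_i)\,\big\|\,\nu\big)\ \ge\ c_0\sum_{s,t}\alpha_{st}(x)f_{st}(x)-\ln2 .$$
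Given $E$, the trace does not depend on the fractional part of $x$. Averaging over $x$ and $W_i$ and using Lem. 9, we get
$$I(E,W_i\,;Y^i)\ \ge\ c\sqrt V-1\ \ge\ c\sqrt{\ln L}-1.$$

Each increment $W_{i+1}-W_i$ is an integer vector whose variance is bounded independently of $i$ and $L$. So its entropy is bounded, and $W=(W_0,\dots,W_{B-1})$ has entropy $H(W)\le CB$. Since the blocks $Y^i$ are independent,
$$I(E;Y_1,\dots,Y_T)\ \ge\ I(E,W;Y_1,\dots,Y_T)-H(W)\ \ge\ \sum_iI(E,W_i;Y^i)-CB\ \ge\ B\big(c\sqrt{\ln L}-C\big).$$
Fix $L$ so large that the right-hand side is at least $B$.

Now let $E$ be a uniform $n$-bit key, and take $B$ maximal with $\Gamma^{BL}\le2^n$. The law of $E\bmod\Gamma^T$ is a mixture in which the uniform law has weight at least $1/2$. Mutual information is concave in the prior, so $\mathcal I_n\ge B/2$. This is at least $cn$ for large $n$, and positivity of $\mathcal I_n$ covers the remaining values. ∎

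## D Proofs for §4.2 and §4.3

Here the constants depend only on $k$ and $\rho$, and $Q\ge\max(\rho,16)$ is large. By multiplicative independence, a product of divisors determines how often each divisor occurs in it.

### D.1 Proof of Lemma 5

Put $h=\lg(\rho Q)$, so that every divisor is at most $2^h$. For $1\le i\le r+1$, let $u_i$ be the product of the $\ell_i-1$ divisors strictly between positions $s_{i-1}$ and $s_i$. The *skeleton* of a word is
$$(u_1,d_{s_1},u_2,d_{s_2},\dots,u_r,d_{s_r},u_{r+1}).$$
We consider only skeletons of words that have product $M$ and give $a$ exactly $r$ marks.

Put $x_i=a_{s_i-1}$. By (1),
$$a_{s_{i-1}}=u_ix_i,\qquad x_{r+1}=0,\qquad x_i\not\equiv0\pmod{d_{s_i}}\ \text{ for }i\le r. \tag{5}$$
For a non-zero integer $x$, let $[x]$ be its largest positive divisor composed of primes dividing $\Gamma$. We attach three numbers to gap $i$.

- Its *width* $w_i$ is 1 plus the smallest number of occurrences in $u_i$ of any divisor. Thus $\Gamma^{w_i-1}\mid u_i$.
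- Its *imbalance* is $b_i=\ell_i/w_i$, which lies in $[1,\ell_i]$.
- For $i\le r$, its *slack* is $\lambda_i=\min\big(\ell_i,\ 1+\lfloor h^{-1}\lg[x_i]\rfloor\big)$.

Each is determined by $a$ and by the skeleton up to $u_i$. We show that few skeletons have small slack, that large slack forces imbalance, and that imbalance is improbable.

**Step 1: counting by slack.** Fix the skeleton before $u_i$. This fixes $a_{s_{i-1}}$. We claim that at most $(Ch\lambda)^k$ values of $u_i$ have $\lambda_i=\lambda$.

At most $\lambda^k$ values have $\ell_i=\lambda$. The others satisfy $[a_{s_{i-1}}]/u_i=[x_i]<2^{h\lambda}$. Give the positive rationals the norm $\sum_p|v_p(u)|\lg p$, where $v_p$ is the $p$-adic valuation. These values of $u_i$ then lie in a lattice of rank $k$, with pairwise distances between 1 and $2h\lambda$. Comparing volumes of balls in the real span of the lattice shows that there are at most $(1+4h\lambda)^k$ of them. This proves the claim.

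There are $k$ choices for each $d_{s_i}$, and $u_{r+1}$ is determined by the rest of the skeleton and $M$. Therefore
$$\sum_{\text{skeletons}}\ \prod_{i=1}^r\lambda_i^{-(k+2)}\le(Ch^k)^r. \tag{6}$$

**Step 2: slack restricts the following gaps.** For $1\le i<j\le r+1$ put $L_{ij}=s_{j-1}-s_i+1$. Then
$$L_{i,i+1}=1,\qquad L_{i,j+1}=L_{ij}+\ell_j,\qquad L_{i-1,j}=L_{ij}+\ell_i,$$
whenever these are defined. Say that $i$ *charges* $j$ if $L_{ij}<\lambda_i$. We claim that
$$\text{if $i$ charges $j$, then}\quad j\le r\quad\text{and}\quad\ell_j\le2hb_jL_{ij}. \tag{7}$$

Write $L=L_{ij}$. Since $i$ charges $j$, we have $[x_i]\ge2^{hL}$. Let $m=m_{s_{j-1}}/m_{s_i-1}$, a product of $L$ divisors, and put
$$J=x_i-m\,a_{s_{j-1}}=m\,\theta_{s_{j-1}}-\theta_{s_i-1}.$$
The first expression and (5) show that $J\not\equiv0\pmod{d_{s_i}}$. The second shows that $|J|\le(m+1)/2<m$. Hence
$$0<|J|<2^{hL}\le[x_i].$$
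If $j=r+1$ then $a_{s_{j-1}}=0$ and $J=x_i$, which contradicts this. So $j\le r$.

By (5), $\Gamma^{w_j-1}$ divides $a_{s_{j-1}}$. So $G=\gcd(x_i,\Gamma^{w_j-1})$ divides $J$, and in particular $G<[x_i]$. Some prime $p\mid\Gamma$ must therefore divide $x_i$ to a higher power than it divides $\Gamma^{w_j-1}$. Then $2^{w_j-1}\le p^{w_j-1}\le G<2^{hL}$. Thus $w_j\le2hL$, which proves (7).

**Step 3: total slack is bounded by total imbalance.** The indices charged by $i$ form a possibly empty interval starting at $i+1$. By (7) there is a first uncharged index $j\le r+1$ after $i$, and it has $L_{ij}\ge\lambda_i$. Telescoping gives
$$\lambda_i\le\prod_{j\text{ charged by }i}\big(1+\ell_j/L_{ij}\big).$$

Now fix $j$. If $i'<i$ both charge $j$, then $\ell_i\ge\lambda_i>L_{ij}$, and so $L_{i'j}\ge L_{ij}+\ell_i>2L_{ij}$. Thus the ratios $\ell_j/L_{ij}$, over those $i$ that charge $j$, start at no more than $2hb_j$ and at least halve each time.

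For $y\ge2$ we have $\sum_{v\ge0}\ln(1+y2^{-v})\le C\ln^2y$. Multiplying over $i$ and regrouping by $j$, we obtain a constant $C_1$ such that
$$\prod_{i=1}^r\lambda_i\ \le\ \prod_{j=1}^r\prod_{v\ge0}\big(1+2hb_j2^{-v}\big)\ \le\ \prod_{j=1}^r\exp\big(C_1\ln^2(2h)+C_1\ln^2b_j\big). \tag{8}$$

**Step 4: the probability of a skeleton.** Consider $\ell-1$ of the random divisors, at fixed positions. Each is a mixture that is uniform with probability $1/\rho$. Except with probability $Ce^{-c\ell}$, at least $(\ell-1)/(2\rho)$ of them are drawn from the uniform component. Condition on which ones are, and on the values of the rest. The bound on the largest multinomial probability then gives, for every $u$,
$$\Pr(\text{product}=u)\le C\ell^{-\gamma}. \tag{9}$$

If $u$ has imbalance $b>2k\rho$, then some divisor occurs in it at most half as often as expected. By (F1) the probability is then at most $Ce^{-c\ell}$. Since $b\le\ell$, in both cases we have
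$$\Pr(\text{product}=u)\le C\ell^{-\gamma}\exp\big(-(k+2)C_1\ln^2b\big).$$

A skeleton specifies the products over $r+1$ disjoint sets of positions. By independence and (8),
$$\Pr(\text{skeleton})\prod_{i=1}^{r+1}\ell_i^\gamma\ \le\ C^{r+1}\exp\big((k+2)C_1r\ln^2(2h)\big)\prod_{i=1}^r\lambda_i^{-(k+2)} .$$
Sum this over skeletons using (6). Since $r\geq1$ and $\ln(2h)\le C\ln\ln Q$, the result is at most $\Xi^r$. ∎

### D.2 Proof of Lemma 6

Fix the divisors. Residues $a\bmod m_T$ correspond bijectively to chains $0=\theta_0,\theta_1,\dots,\theta_T$ in $(-\frac12,\frac12]$ with $d_s\theta_s\equiv\theta_{s-1}\pmod 1$. Each $\theta$ has $d$ successors under divisor $d$. One is the unmarked successor $\theta/d$, and the others are marked.

Put $\kappa=Q$ if $z=0$, and $\kappa=1/Q$ if $z=1$. Summing over the marked successors $\theta'$ of $\theta$, we claim that
$$\sum_{\theta'}|\phi^z_d(\theta')|^2\le C(\kappa+\theta^2),\qquad\sum_{\theta'}|\phi^z_d(\theta')|^2\,\theta'^2\le C\kappa. \tag{10}$$
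For $z=0$, both sums are at most $d\le\rho Q$.

For $z=1$, Parseval's identity shows that the sum of $|\phi_d^1|^2$ over all successors is $d/(d-1)$. The unmarked successor contributes an average of cosines $\cos(2\pi(j-j')\theta/d)$ with $|j-j'|<d$, and that is at least $1-2\pi^2\theta^2$. This gives the first bound. Summing the geometric series gives $|\theta'\phi^1_d(\theta')|\le1/(2(d-1))$, and the second bound follows.

Let $A_s$ be the maximum, over $d_1,\dots,d_s$, of the sum of $\prod_{i\le s}|\phi^{z_i}_{d_i}(\theta_i)|^2$ over chains of length $s$ with marks $S\cap[1,s]$. Define $B_s$ likewise, with an extra factor $\theta_s^2$ in each term. Then $A_0=1$, $B_0=0$ and $A_T=\mathcal M_z(S)$.

For $s\notin S$ we have $A_s\le A_{s-1}$ and $B_s\le B_{s-1}$. For $s\in S$, (10) gives
$$A_s\le C(\kappa_sA_{s-1}+B_{s-1}),\qquad B_s\le C\kappa_sA_{s-1}.$$

Put $\varepsilon=Q^{-1/8}$. The variable $\kappa_s$ is independent of $(A_{s-1},B_{s-1})$, and
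$$\mathbb E\,\kappa_s^{3/4}\le Q^{-1/4}+Q^{-3/4}\le2\varepsilon^2.$$
Let $N_s=\mathbb E A_s^{3/4}+\varepsilon^{-1}\,\mathbb E B_s^{3/4}$, so that $N_0=1$. For $s\notin S$ we have $N_s\le N_{s-1}$. For $s\in S$, subadditivity of $y\mapsto y^{3/4}$ gives
$$N_s\le C\big((\varepsilon^2+\varepsilon)\,\mathbb EA_{s-1}^{3/4}+\mathbb EB_{s-1}^{3/4}\big)\le C\varepsilon N_{s-1}.$$
Hence $\mathbb E A_T^{3/4}\le N_T\le(C\varepsilon)^{|S|}$. ∎

### D.3 Proof of Lemma 7

Draw $D_1,\dots,D_T$ without conditioning, and then draw $E$ uniformly modulo $M_T$. Conditioning this experiment on $M_T=M$ gives the one in the lemma. Reverse time by putting $d_s=D_{T+1-s}$ and $z_s=Y_{T+1-s}$.

Before conditioning, the pairs $(d_s,z_s)$ are i.i.d., and $\Pr(z_s=0)=q\le1/Q$. Given $z$, the $d_s$ are independent, with probabilities proportional to $1/d$ or to $1-1/d$. So they satisfy the hypothesis of Lem. 5. Write $\mathbb E_z$ for expectation given $z$, and put $p_z=\Pr(m_T=M\mid z)$. By (9), $p_z\le C(T+1)^{-\gamma}$.

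Given the divisors and $z$, the digits in $E=\sum_tR_tM_{t-1}$ are independent. When $m_T=M$, the expectation of $\mathbf e(aE/M)$ is therefore $\Phi_d(a)=\prod_s\phi^{z_s}_{d_s}(\theta_s)$. So the posterior of $E$, given $z$ and $m_T=M$, has Fourier coefficients
$$\bar\Phi_z(a)=p_z^{-1}\,\mathbb E_z\big[\mathbf 1[m_T=M]\,\Phi_d(a)\big].$$
Put $\chi_z=\sum_{a\ne0}|\bar\Phi_z(a)|^2$. By Jensen's inequality and Parseval's identity, the relative entropy of this posterior from the uniform law is at most $\lg(1+\chi_z)$.

Give each non-empty set of marks the weight $\omega(S)=(2\Xi)^{-|S|}\prod_i\ell_i^\gamma$. For each $a\ne0$, Lem. 5 gives
$$\mathbb E_z\big[\mathbf 1[m_T=M]\,\omega(S)\big]\le\sum_{r\ge1}2^{-r}=1,$$
where $S$ is the random set of marks of $a$. By Cauchy–Schwarz,
$$|\bar\Phi_z(a)|^2\le p_z^{-2}\,\mathbb E_z\big[\mathbf 1[m_T=M]\,|\Phi_d(a)|^2/\omega(S)\big].$$
Summing over $a\ne0$ inside the expectation yields
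$$\chi_z\le\mathcal R_z/p_z,\qquad\text{where }\ \mathcal R_z=\sum_{S\ne\emptyset}\mathcal M_z(S)/\omega(S).$$

Now average over the unconditioned $z$. By subadditivity and Lem. 6,
$$\mathbb E\,\mathcal R_z^{3/4}\le\sum_{r\ge1}\big(C\,\Xi\,Q^{-1/8}\big)^r\sum_{\ell_1+\dots+\ell_{r+1}=T+1}\ \prod_i\ell_i^{-3\gamma/4}.$$
One of the gaps has length at least $(T+1)/(r+1)$. The others can be summed freely, because $3\gamma/4\ge9/8>1$. So the inner sum is at most $C^r(T+1)^{-3\gamma/4}$. Since $\Xi=Q^{o(1)}$, for large $Q$ we obtain
$$\mathbb E\,\mathcal R_z^{3/4}\le Q^{-1/10}(T+1)^{-3\gamma/4}.$$

Conditioning on $m_T=M$ multiplies the probability of $z$ by $p_z/\Pr(M_T=M)$. Hence
$$\mathbb E\big[\chi_z^{3/4}\mid m_T=M\big]\le\frac{\mathbb E\big[p_z^{1/4}\,\mathcal R_z^{3/4}\big]}{\Pr(M_T=M)}\le\frac{C\,Q^{-1/10}}{(T+1)^\gamma\Pr(M_T=M)} .$$
Finally, $\lg(1+\chi)\le\frac43\lg(1+\chi^{3/4})$, and Jensen's inequality gives the lemma. ∎

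### D.4 Proof of Theorem 4

Let $K=2^n$, let $\tau$ be the last time with $M_\tau\le K$, and put $M=M_\tau$. The variable $M$ determines $\tau$ and is independent of the key. Given $M$, the word $D_1,\dots,D_\tau$ is uniform among the words with that product. Since $M_{\tau+1}>E$, all observations after $Y_{\tau+1}$ are zero. Writing $Y'=(Y_1,\dots,Y_\tau)$, we get
$$\mathcal I_n\le I(E;Y\mid M)\le1+I(E;Y'\mid M).$$

Let $\nu_M$ be the law of $Y'$, given $M$, for a uniform residue modulo $M$. Given $M$, the actual $Y'$ depends on the key only through $E\bmod M$. Each residue has probability at most $\lceil K/M\rceil/K\le2/M$. So, with $I_1=0$ for the case $\tau=0$,
$$I(E;Y'\mid M)\ \le\ \mathbb E\ \mathrm{KL}\big(\Pr(Y'\in\cdot\mid E,M)\,\big\|\,\nu_M\big)\ \le\ 2\,\mathbb E\,I_M. \tag{11}$$

It remains to show that $M$ is typical enough for Lem. 7. Let $n_D(t)$ be the number of occurrences of $D$ up to time $t$, and put
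$$\Delta_t=\frac kt\sum_D\big(n_D(t)-t/k\big)^2,\qquad\Delta_0=0.$$
Apply Stirling's formula and bound relative entropy by $\chi^2$-divergence. This shows that a count vector at time $t$ has probability at least $c(t+1)^{-\gamma}e^{-\Delta_t}$. Lem. 7 therefore gives
$$I_M\le\tfrac43\lg\big(1+CQ^{-1/10}e^{\Delta_\tau}\big).$$

All divisors lie in $[Q,Q^2]$. With $t_0=\lfloor n/(2\lg Q)\rfloor$ and $t_1=2t_0+1$, we thus have $t_0\le\tau\le t_1$. In particular $\tau\ge t_1/3$ whenever $\tau\ge1$. If $\Delta_\tau>y\geq0$, then some count deviates from its mean by more than $\sqrt{yt_1/(3k^2)}$ at some time up to $t_1$. By (F1),
$$\Pr(\Delta_\tau>y)\le2k\,e^{-2y/(3k^2)}.$$

Put $\eta=1/(3k^2)$. Then $\mathbb E\,e^{\eta\Delta_\tau}\le C$. Since $\ln(1+u)\le u^\eta/\eta$, for large $Q$ we conclude that
$$2\,\mathbb E\,I_M\le CQ^{-\eta/10}\le Q^{-\eta/20}. \tag{12}$$
None of the constants depends on $n$. Together with (11), this proves the theorem. ∎

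## E Proofs for §5

### Four consecutive integers

A prime $p\ge5$ divides at most one of four consecutive integers. By (F3), only finitely many pairs of positive integers that differ by 1, 2 or 3 are both composed of the primes 2 and 3. So for large $Q$, at least three of $Q,\dots,Q+3$ have a prime factor that divides none of the others. In any multiplicative relation those three have exponent zero, and hence so does the fourth. ∎

### Proof of Corollary 8

**Part 1.** Use the notation of App. D.4. Let $Y''$ be drawn from $\nu_M$, independently of $(Z,E)$. By (11), (12) and Pinsker's inequality, the laws of $(Z,Y')$ and $(Z,Y'')$ are within $Q^{-\eta/40}$ in total variation.

Let $\sigma$ be any strategy that maps traces to choices. The trace is $Y'0$ or $Y'1$, followed by zeros. Since gains are non-negative,
$$g(\sigma(Y),Z)\le g(\sigma(Y'0),Z)+g(\sigma(Y'1),Z).$$
Replacing $Y'$ by $Y''$ changes the expectation of each term by at most $Q^{-\eta/40}$. After the replacement each choice is independent of $Z$, so its expected gain is at most $V_g(Z)$. This proves the inequality.

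The traces of $N$ runs are conditionally independent given $E$. So their mutual information with $Z$ is at most $N\mathcal I_n$, which is less than $2N$.

**Part 2.** By Thm. 3, $H(E\mid Y)\le(1-c)n$ for some $c\in(0,1)$. By Markov's inequality, with probability at least $c/2$ the true key has posterior probability at least $2^{-(1-c/2)n}$. For each trace, at most $2^{(1-c/2)n}$ keys have a posterior probability that large.

Let the adversary's choices be the lists of at most that many keys, with gain 1 if the list contains $E$ and gain 0 otherwise. The prior vulnerability is at most $2^{-cn/2}$, and the posterior vulnerability is at least $c/2$. ∎
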